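# Pairwise maximum entropy models become exact in large, diverse populations of neurons

Claude

*Autonomous unpublished manuscript*

**Abbreviated title:** pairwise models beyond the crossover

## Abstract

Pairwise maximum entropy models fit small groups of neurons well, but this success says little about populations that emit many spikes per time bin. Exact results for such populations have been limited to identical neurons, or a few pools of them, and there pairwise models typically fail. Here we show that diversity reverses the conclusion. We consider neurons driven by a hidden common input, which in general creates interactions of all orders. If the neurons can be silenced, and differ sufficiently in which inputs silence them, then the fraction of the multi-information missed by the pairwise model tends to zero as the number of spikes per bin grows. This holds for standard linear-nonlinear and place-cell populations, at any bin size, with no assumption on the shape of the input distribution. For threshold-linear neurons in small bins, a population polynomial in the input dimension suffices. We also determine the large-population error for every distribution of tuning curves, and show that a floor of spontaneous firing generically makes it positive.

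## 1 Introduction

The joint activity of $N$ neurons has exponentially many configurations, so any usable description of it must rest on a small set of statistics. The most widely used choice is the firing rates and pairwise correlations. In groups of about ten retinal cells, the maximum entropy model built from these accounts for most of the departure from independence [1, 2].

Roudi, Nirenberg and Latham [3] asked whether this carries over to systems of realistic size. They studied $\Delta_N$, the fraction of the multi-information that the pairwise model misses. Expanding in the number of spikes per bin, they found that $\Delta_N$ starts out small and grows linearly with $N$, whatever the true distribution (see also [4]). The expansion gives no information past a crossover at about one spike per bin. They called the determination of $\Delta_N$ at large $N$ the extrapolation problem, and left it open.

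The theory available past the crossover is mostly discouraging. Among identical neurons, a broad distribution of population activity requires interactions of all orders [5]. Macke, Opper and Bethge [6] computed the limit of $\Delta_N$ for identical threshold neurons with a common Gaussian input. It is about $0.43$ when the firing probability and the correlation coefficient are both $0.1$. They noted an extension to finitely many homogeneous pools, and asked for a rigorous treatment of heterogeneous populations. Large pairwise models can also develop a spurious second mode of activity [7, 8]. In recordings of about a hundred cells, both failures and successes have been reported [9, 10].

Here we solve the extrapolation problem for heterogeneous populations with a common input. For a broad class that includes standard models of sensory neurons, the answer is $\Delta_N\to0$. The reason is that a firing rate cannot be negative. In a diverse population, this constraint and the pairwise correlations together determine the macroscopic structure of the activity at every order.

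## 2 Results

### 2.1 Populations with a hidden input

Let $\mathbf r\in\{0,1\}^N$ be the spike pattern in one bin, with distribution $p_{true}$. Let $p_{ind}$ be the product of its marginals. Let $p_{pair}$ be the distribution of largest entropy with the same $\langle r_i\rangle$ and $\langle r_ir_j\rangle$; it is an Ising model or a limit of Ising models. Following [3], put

$$
\Delta_N=\frac{D_{KL}(p_{true}\|p_{pair})}{D_{KL}(p_{true}\|p_{ind})}=\frac{S_{pair}-S_{true}}{S_{ind}-S_{true}}\in[0,1]. \tag{1}
$$

The second equality is the Pythagorean identity for linear constraints [11]. Entropies are in nats, and $0/0=0$.

The hidden input $Z\in\mathbb R^d$ may be a stimulus, a position or a brain state. Its law $\pi$ is arbitrary, except that $E|Z|^2<\infty$ and $Z$ is not constant. A *tuning curve* is an element of $\mathcal U=\{f\in L^2(\pi):0\le f\le1\}$. Given $Z$, the neurons fire independently, with

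$$
P(r_i=1\mid Z)=\delta f_i(Z). \tag{2}
$$

The factor $\delta\in(0,1]$ plays the role of the bin size, so the crossover of [3] lies at $N\delta\sim1$. The pairwise model has no access to $Z$.

A *large-population limit with tuning distribution $\mu$* is a sequence of such populations in which $N\delta\to\infty$ and the empirical distribution of $f_1,\dots,f_N$ converges weakly to a probability measure $\mu$ on $\mathcal U$. The second condition holds almost surely if the curves are drawn independently from $\mu$. The factor $\delta$ may be fixed or may tend to zero. We write $F$ for the support of $\mu$.

### 2.2 Selective populations

For a set $A$ of inputs, let $V_A$ be the closed linear span of the curves in $F$ that vanish outside $A$. Call $A$ *resolved* if $1_A\in V_A$ and $1_{A^c}\in V_{A^c}$. Call $\mu$ *selective* if, for every unit vector $u$, the half-space $\{u\cdot z>t\}$ is resolved for a dense set of $t$.

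**Proposition 1.** *Let $\phi:\mathbb R\to[0,1]$ be continuous. The following populations are selective.*

*(a) Sigmoidal neurons: $f(z)=\phi(w\cdot z+b)$, where $\phi$ has limits $\phi(-\infty)=0$ and $\phi(+\infty)>0$, and the law of $(w,b)$ has support $\mathbb R^{d+1}$.*

*(b) Rectifying neurons of fixed gain: $f(z)=\phi(w\cdot z+b)$, where $\phi(x)=0$ exactly when $x\le0$, $|Z|\le1$, and the law of $(w,b)$ has support $\{|w|=1\}\times[-1,1]$.*

*(c) Place cells: $f(z)=\phi(1-|z-c|/a)$, with $\phi$ as in (b), where the law of $(c,a)$ has full support in $\mathbb R^d\times(0,1)$.*

Selectivity depends only on $F$, and it survives when $F$ is enlarged. It is therefore enough that a positive fraction of the neurons form a selective population. It is also generic, since the measures of full support are selective and form a dense $G_\delta$ set in the weak topology.

### 2.3 $\Delta_N$ beyond the crossover

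**Theorem 1.** *In every large-population limit with a selective tuning distribution,*

$$
\Delta_N\to0 .
$$

*More precisely, $D_{KL}(p_{true}\|p_{pair})=o(N\delta)$, whereas eventually $D_{KL}(p_{true}\|p_{ind})\ge cN\delta$ for some $c>0$. Moreover, $\mathbf r\sim p_{true}$ and $\mathbf r'\sim p_{pair}$ can be coupled so that*

$$
\Big\langle\sum_i|r_i-r_i'|\Big\rangle=o(N\delta). \tag{3}
$$

To see the mechanism, take two equal pools of neurons. One fires only when a light is on, and the other only when it is off. Let $Y$ and $Y'$ be their normalized activities. Then $\langle YY'\rangle=0$ and $\langle(Y+Y'-1)^2\rangle\approx0$. These are statements about pairs, so the pairwise model obeys them. Since $Y,Y'\ge0$, they force $(Y,Y')$ to be close to $(1,0)$ or $(0,1)$. The pairwise model thus contains a copy of the hidden switch, and the correlations of the other neurons with the two pools fix how they respond to it. The proof extends this observation to arbitrary inputs.

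Equation (3) says that a sample from the pairwise model becomes a sample from the true distribution after a vanishing fraction of its spikes are changed. In particular, under both distributions $\sum_ir_i/(N\delta)$ converges in law to $\int f(Z)\,d\mu(f)$, which can have a continuous distribution. So the need for interactions of all orders found in [5] does not extend to diverse populations.

The model of [6] has the form (a), with $\delta=1$, Gaussian $Z$, and $\phi$ the normal distribution function, except that all its neurons share one value of $(w,b)$. Any nondegenerate Gaussian scatter in these parameters changes the limit of $\Delta_N$ to zero.

The neurons may also be coupled directly, as in stimulus-dependent maximum entropy models [12].

**Corollary 1.** *Replace conditional independence by*

$$
p(\mathbf r\mid z)=\frac1{\Xi(\theta(z))}\prod_i\big(\delta\theta_i(z)\big)^{r_i}\exp\sum_{i<j}J_{ij}r_ir_j , \tag{4}
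$$

*where $\max_i\sum_j|J_{ij}|\le J_0$ for a fixed $J_0$, and the empirical distribution of the $\theta_i\in\mathcal U$ converges. Suppose that the curves $f_i$ defined by Eq. (2) satisfy the hypotheses of Theorem 1, and that the largest eigenvalue of $E\,\mathrm{Cov}(\mathbf r\mid Z)$ is $o(N\delta^2)$. Then $\Delta_N\to0$.*

### 2.4 The population need only be polynomial in the input dimension

The proof of Theorem 1 pools neurons with almost identical tuning, which can require $N$ to be exponential in $d$. For Poisson neurons with threshold-linear rates we can avoid this.

**Theorem 2.** *Let $Z$ have any distribution on the unit ball of $\mathbb R^d$, with $\sigma^2=E|Z-EZ|^2>0$. Draw $(w_i,b_i)$ independently from the standard Gaussian on $\mathbb R^{d+1}$. Given $Z$, let the neurons fire independently with probabilities*

$$
1-\exp\big[-\delta\,(w_i\cdot Z+b_i)_+\big],\qquad 0<\delta\le\tfrac12 .
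$$

*There is an absolute constant $C$ such that, for every integer $K\ge2$, the average of $\Delta_N$ over the weights satisfies*

$$
\mathbb E\,\Delta_N\le\frac C{\sigma^2}\left[\frac1K+\delta+\frac K{N\delta}\binom{d+K+1}{K}\right]^{1/10}. \tag{5}
$$

For given $\sigma$, any prescribed accuracy is reached once $\delta$ is small and $N\delta$ exceeds a polynomial in $d$, whose degree depends on the accuracy. If $Z$ is uniform on the sphere and $N$ is polynomial in $d$, the largest correlation between the inputs of two neurons tends to zero in probability as $d\to\infty$. The result therefore covers populations in which no two neurons are alike.

For fixed $d$, taking $K\approx(N\delta)^{1/(d+3)}$ makes the bracket in Eq. (5) of order $(N\delta)^{-1/(d+3)}+\delta$.

## 3 Does it matter that neurons can fall silent?

It does. To show this we first find the limit of $\Delta_N$ for every $\mu$.

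Let $h$ be the binary entropy function, and let $V$ be the closed span of $F$ and the constants. Call $T$ *admissible* if it is a linear isometry from $V$ into $L^2$ of some probability space, with $T1=1$ and $0\le\delta Tf\le1$ for all $f\in F$. Such a map replaces the tuning curves by new ones with the same means and overlaps.

**Theorem 3.** *Fix $\delta$, and draw the tuning curves independently from any $\mu$ that is not concentrated on constants. Almost surely, $\Delta_N$ converges to*

$$
\Delta_\infty=\frac{\displaystyle\max_{T\text{ admissible}}\int\big[E\,h(\delta Tf)-E\,h(\delta f)\big]\,d\mu(f)}{\displaystyle\int\big[h(\delta Ef)-E\,h(\delta f)\big]\,d\mu(f)} . \tag{6}
$$

For identical neurons this is the two-moment problem solved in [6]. In general, the pairwise model fails exactly when some admissible map raises the entropy. If the firing probabilities stay away from $0$ and $1$, there are many admissible maps near the identity, and each gives a condition for success.

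**Theorem 4.** *Fix $\delta$ and $0<\eta<1/2$, and write $Lf=\ln[\delta f/(1-\delta f)]$.*

*(i) Suppose that $\eta\le f\le1-\eta$ for all $f\in F$. If $\Delta_\infty=0$, then for all bounded functions $\chi_1,\chi_2$ of $Z$ with mean zero,*

$$
\int\Big(E[\chi_1Lf]\,E[\chi_2f]-E[\chi_2Lf]\,E[\chi_1f]\Big)\,d\mu(f)=0. \tag{7}
$$

*(ii) In family (a) or (b) of Proposition 1, replace $\phi$ by $\eta+(1-2\eta)\phi$, and suppose that the support of $\pi$ has an interior point. Then $\Delta_\infty>0$ for a weakly open and dense subset of the allowed laws of $(w,b)$.*

For these linear-nonlinear populations there is thus a dichotomy. At $\eta=0$ the pairwise model succeeds for every law of the parameters with full support. At any $\eta>0$ it fails for a generic one. The failure sets in continuously. Theorem 1 allows $\eta$ to tend to zero arbitrarily slowly with $N$, so for a fixed law of full support, $\Delta_\infty\to0$ as $\eta\to0$.

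## 4 Discussion

### 4.1 Consequences for extrapolation

The lesson of [3] was that a good fit in a small system need not persist. Our results show that a poor fit need not persist either. In a selective population, any initial rise of $\Delta_N$ is followed by a fall to zero.

Even a plateau in $\Delta_N$, which [3] proposed as grounds for extrapolating, can be temporary. Start from a population with $\Delta_\infty>0$ and replace a fraction $\epsilon$ of it by selective neurons. Samples of size $N\ll1/\epsilon$ are unchanged with high probability, so they show the plateau, yet the limit is zero. The repertoire of tuning curves carries information that the initial part of the curve $\Delta_N$ does not.

A good pairwise fit far past the crossover is also no evidence of pairwise wiring. The neurons in Theorem 1 are not connected to each other at all.

### 4.2 Related ideas

Merchan and Nemenman [13] found numerically that pairwise models can succeed outside the perturbative regime, in strongly constrained networks of low entropy. Our populations retain extensive noise entropy.

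That nonnegativity can make second-order statistics identify hidden structure is a central idea in matrix factorization and topic modeling [14, 15], and it has recently been applied to tuning curves [16]. A related fact in ergodic theory is that a positive isometry of $L^2$ fixing the constants maps indicators to indicators [17]. Our argument draws on this idea. The additional difficulties are that the competing distribution is not assumed to have any hidden variable, and that nonnegativity is known only for the tuning curves actually present. The key step for Theorem 2 resembles Chow's characterization of a threshold function by its linear coefficients [18].

### 4.3 Outlook

Our results concern exact moments in a single time bin. They show that the divergence is a vanishing fraction of the multi-information, and do not show that it tends to zero. Theorem 1 gives no rate, and convergence can be very slow when the selective neurons are rare. The exponent in Eq. (5) is not optimized, and the bound is too weak to predict the fit in present recordings. Finding the true rate, and with it the population size at which the pairwise model is at its worst, is the natural next problem.

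## 5 Methods

Throughout, $p$ denotes the true joint law of $(\mathbf r,Z)$, and $q=p_{pair}$. We use repeatedly that *a polynomial of degree at most two in $\mathbf r$ has the same mean under $p$ and $q$*. We write $\|\cdot\|$ for the norm of $L^2(\pi)$ and $\|\cdot\|_q$ for that of $L^2(q)$. The divergence between Bernoulli laws satisfies the standard bounds

$$
\frac{(a-b)^2}{2\max(a,b)}\le \mathrm{kl}(a\|b)\le\frac{(a-b)^2}{b(1-b)} . \tag{8}
$$

### 5.1 Proof of Proposition 1

In each family the curve depends continuously, in $L^2(\pi)$, on its parameters. So $F$ contains every curve of the family and all their limits. Fix a unit vector $u$, put $x=u\cdot z$, and let $A=\{x>t\}$, where $t$ is not an atom of $u\cdot Z$. Up to a null set, $A^c$ is a half-space of the same kind. It therefore suffices to show that $1_A\in V_A$.

(a) As $\lambda\to\infty$, $\phi(\lambda(x-t))\to\phi(+\infty)1_A$ in $L^2(\pi)$.

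(b) We use Titchmarsh's theorem [19]: if the convolution of $g_1,g_2\in L^1(0,l)$ vanishes almost everywhere on $(0,l)$, then $g_1$ and $g_2$ vanish almost everywhere on intervals $(0,l_1)$ and $(0,l_2)$ with $l_1+l_2\ge l$.

Let $|t|<1$. The curves $\phi(x-s)$, $s\in[t,1]$, lie in $F$ and vanish outside $A$. Suppose that a finite signed measure $m$ on $(t,1]$ annihilates all of them, and set $M(y)=m((y,1])$. By Fubini's theorem, for $s\in[t,1]$,

$$
\int_s^1\phi(y-s)M(y)\,dy=\int_s^1\!\int\phi(x-s')\,dm(x)\,ds'=0 .
$$

The left side is the convolution of $\phi$ with $M(1-\cdot)$, evaluated at $1-s$. Since $\phi>0$ on $(0,\infty)$, we get $M=0$ almost everywhere, and so $m=0$. By the Hahn–Banach theorem, the span of these curves is uniformly dense in the continuous functions on $[t,1]$ that vanish at $t$. Hence $1_A\in V_A$. It follows that $1=1_A+1_{A^c}$ lies in the closed span of $F$, which settles the case $|t|>1$.

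(c) Let $g$ be continuous with compact support in $A$. For small $a$, the function $\int g(c)\,\phi(1-|z-c|/a)\,dc$ lies in $V_A$. After normalization it converges uniformly to $g$ as $a\to0$. Such functions $g$ approximate $1_A$ in $L^2(\pi)$. ∎

### 5.2 Linear readouts

Fix a large-population limit. A *readout* of $g\in L^2(\pi)$ is a sequence of affine functions $Y=Y_N(\mathbf r)$ with $\langle(Y-g(Z))^2\rangle_p\to0$. The functions that have readouts form a linear space containing the constants, and a diagonal argument shows that it is closed.

*Every $f\in F$ has a readout with $0\le\delta Y\le1$.* To see this, put

$$
a_i=(\epsilon-\|f_i-f\|)_+,\qquad Y=\frac{\sum_ia_ir_i}{\delta\sum_ia_i}.
$$

Since $f\in F$, weak convergence gives $N^{-1}\sum_i a_i$ a positive limit. The conditional mean of $Y$ given $Z$ is within $\epsilon$ of $f$ in $L^2(\pi)$, and its conditional variance is $O(1/(N\delta))$. Now let $\epsilon\to0$ slowly.

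For a sequence of arbitrary functions $G=G_N(\mathbf r)$, write $g\leadsto G$ if $\|G-Y\|_q\to0$ for some readout $Y$ of $g$. This relation is linear. Because the product of two readouts is quadratic in $\mathbf r$,

$$
g\leadsto G,\quad g'\leadsto G'\quad\Longrightarrow\quad\langle GG'\rangle_q\to E[gg'],\qquad\|G-G'\|_q\to\|g-g'\| . \tag{9}
$$

The relation is also closed: if $g_n\leadsto G^{(n)}$, $g_n\to g$, and $\limsup_N\|G^{(n)}-G\|_q\to0$ as $n\to\infty$, then $g\leadsto G$. This follows from Eq. (9), applied to $G^{(n)}$ and a readout of $g$.

### 5.3 The pairwise model contains a copy of the input

**Lemma 1.** *Let $\mu$ be selective, and let $A_1,\dots,A_n$ be a Borel partition of $\mathbb R^d$. There are partitions $B_1,\dots,B_n$ of $\{0,1\}^N$ such that, for each $k$,*

$$
q(B_k)\to\pi(A_k),\qquad\sum_i\big|\langle r_i1_{B_k}\rangle_q-\langle r_i1_{A_k}(Z)\rangle_p\big|=o(N\delta). \tag{10}
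$$

*Proof. Step 1: resolved sets.* Let $A$ be resolved, and let $Y$ be a readout of $1_A$. Choose finite sums $\sum_j c_je_j$ and $\sum_l c'_le'_l$ within $\epsilon$ of $1_A$ and $1_{A^c}$, where the $e_j\in F$ vanish outside $A$ and the $e'_l\in F$ vanish on $A$. Take nonnegative readouts $Y_j,Y'_l$ of these curves, and put $U=\sum c_jY_j$ and $U'=\sum c_l'Y_l'$. Nonnegativity and Eq. (9) give

$$
\langle|UU'|\rangle_q\le\sum_{j,l}|c_jc'_l|\,\langle Y_jY'_l\rangle_q\to\sum_{j,l}|c_jc'_l|\,E[e_je'_l]=0 .
$$

In the limit, $U$ and $U'$ are within $\epsilon$ of $Y$ and $1-Y$ in $L^2(q)$. By the Cauchy–Schwarz inequality, $\limsup\langle|Y(1-Y)|\rangle_q\le2\epsilon+\epsilon^2$. As $\epsilon$ is arbitrary, the limit is zero. With $B=\{Y>1/2\}$ we have $(Y-1_B)^2\le|Y(1-Y)|$, and therefore $1_A\leadsto1_B$.

*Step 2: functions of one projection.* Fix a unit vector $u$ and put $x=u\cdot z$. Take levels $t_1<\dots<t_m$ whose half-spaces are resolved. Step 1 gives sets $D_j$ with $1_{\{x>t_j\}}\leadsto1_{D_j}$. By Eq. (9), $q(D_{j+1}\setminus D_j)\to0$, so we may take the $D_j$ to be nested. The intervals between the levels then correspond to the cells of a partition of $\{0,1\}^N$.

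Let $s(x)$ be a step function on these intervals, and let $G$ take the same values on the corresponding cells. By linearity, $\psi(s(x))\leadsto\psi(G)$ for every function $\psi$.

Such step functions approximate $x$ in $L^2(\pi)$. Hence each coordinate of $z$ has a readout, and we collect these into a vector $\hat Z$. By Eq. (9), $\|G-u\cdot\hat Z\|_q\to\|s(x)-x\|$. Closedness now gives

$$
\psi(u\cdot z)\leadsto\psi(u\cdot\hat Z)\qquad\text{for every Lipschitz }\psi .
$$

*Step 3: arbitrary sets.* Taking sines and cosines, we find that $g\leadsto g(\hat Z)$ for every real trigonometric polynomial $g$ on $\mathbb R^d$. In particular $\langle g(\hat Z)\rangle_q\to Eg$. By Lévy's continuity theorem, the law of $\hat Z$ under $q$ converges to $\pi$.

Trigonometric polynomials are dense in $L^2(\pi)$, so every indicator $1_A$ has a readout $Y$. Choose such a polynomial with $\|g-1_A\|\le\epsilon$. Equation (9) and convergence in law give

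$$
\limsup\big\|\mathrm{dist}(Y,\{0,1\})\big\|_q\le\epsilon+\big\|\mathrm{dist}(g,\{0,1\})\big\|\le2\epsilon .
$$

Thus $1_A\leadsto1_B$ with $B=\{Y>1/2\}$.

Apply this to each $A_k$. By Eq. (9), $q(B_k)\to\pi(A_k)$, and $q(B_k\cap B_l)\to0$ for $k\ne l$. After changes on sets of vanishing probability, the $B_k$ form a partition.

*Step 4: the responses.* Let $Y$ be a readout of $1_{A_k}$. Put $W=(N\delta)^{-1}\sum_i\pm r_i$, with the signs of the differences in Eq. (10). Then $\langle W^2\rangle_q=\langle W^2\rangle_p\le1+1/(N\delta)$. Since $\langle WY\rangle_q=\langle WY\rangle_p$, the sum in Eq. (10), divided by $N\delta$, equals

$$
\langle W(1_{B_k}-Y)\rangle_q+\langle W(Y-1_{A_k}(Z))\rangle_p .
$$

Both terms tend to zero by the Cauchy–Schwarz inequality. ∎

### 5.4 Proofs of Theorem 1 and Corollary 1

Fix $0<\epsilon<1/2$. For a finite partition $A_1,\dots,A_n$ of the inputs, let $\bar f$ be the conditional expectation of $f$ given the partition. By martingale convergence and dominated convergence, we can choose the partition so that $\int\|f-\bar f\|^2d\mu<\epsilon^2$. The integrand is bounded and continuous, so the empirical average eventually obeys the same bound. Put

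$$
g_i=\epsilon+(1-2\epsilon)\bar f_i\in[\epsilon,1-\epsilon].
$$

Then eventually $N^{-1}\sum_i\|f_i-g_i\|^2\le4\epsilon^2$.

Let $g_{ik}$ be the value of $g_i$ on $A_k$, and let $m_k$ be the independent model with firing probabilities $\delta g_{ik}$. Write $k(Z)$ for the index of the cell containing $Z$, and $S(\mathbf r|Z)$ for the true conditional entropy. By Eq. (8), $\mathrm{kl}(\delta f_i\|\delta g_i)\le2\delta(f_i-g_i)^2/\epsilon$. Therefore

$$
\langle-\ln m_{k(Z)}(\mathbf r)\rangle_p\le S(\mathbf r|Z)+8\epsilon N\delta . \tag{11}
$$

The left side is at least $S_{true}-\ln n$. So for every $\mu$, selective or not,

$$
0\le S_{true}-S(\mathbf r|Z)=o(N\delta). \tag{12}
$$

*The numerator.* Take the sets $B_k$ of Lemma 1, and let $\kappa(\mathbf r)$ be the index of the one containing $\mathbf r$. We have

$$
-\ln m_k(\mathbf r)=-\ln\delta\sum_ir_i-\sum_ir_i\ln\frac{g_{ik}}{1-\delta g_{ik}}-\sum_i\ln(1-\delta g_{ik}).
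$$

The first term does not depend on $k$, and has the same mean under $p$ and $q$. The coefficients in the second are at most $\ln(1/\epsilon)$ in absolute value. The third lies between $0$ and $N\delta/\epsilon$. Lemma 1 therefore gives

$$
\langle-\ln m_{\kappa(\mathbf r)}(\mathbf r)\rangle_q=\langle-\ln m_{k(Z)}(\mathbf r)\rangle_p+o(N\delta). \tag{13}
$$

With $q_k=q(\cdot\mid B_k)$, the left side is at least $S_{pair}-\ln n+\sum_kq(B_k)D_{KL}(q_k\|m_k)$. Combining this with Eq. (11),

$$
\big[S_{pair}-S(\mathbf r|Z)\big]+\sum_kq(B_k)D_{KL}(q_k\|m_k)\le(8\epsilon+o(1))N\delta . \tag{14}
$$

Both terms on the left are nonnegative, and the first is at least $S_{pair}-S_{true}$. Since $\epsilon$ is arbitrary, $S_{pair}-S_{true}=o(N\delta)$.

*The denominator.* Subadditivity gives $S_{true}\le\ln n+\sum_iS(r_i|k(Z))$. With Eq. (8),

$$
S_{ind}-S_{true}\ge\sum_iE\,\mathrm{kl}(\delta\bar f_i\|\delta Ef_i)-\ln n\ge\frac\delta2\sum_i\mathrm{Var}\,\bar f_i-\ln n . \tag{15}
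$$

Because $Z$ is not constant and $\mu$ is selective, $F$ contains a nonconstant curve. Hence $\int\mathrm{Var}\,\bar f\,d\mu>0$ for a sufficiently fine partition, and the right side is eventually at least $cN\delta$.

*The coupling.* We use Marton's sequential construction [20]. Draw $k$ with probability $q(B_k)$. Then generate samples from $q_k$ and $m_k$ one neuron at a time, using the same uniform random variables for both. Let $a_i$ be the probability under $q_k$ that neuron $i$ fires, given the earlier neurons, and let $a_i'=\delta g_{ik}$. By Eq. (8), the Cauchy–Schwarz inequality and the chain rule, the mean number of disagreements is

$$
\Big\langle\sum_i|a_i-a_i'|\Big\rangle\le\Big(4N\delta\sum_kq(B_k)D_{KL}(q_k\|m_k)\Big)^{1/2}\le\big(6\sqrt\epsilon+o(1)\big)N\delta .
$$

Changing the mixture weights from $q(B_k)$ to $\pi(A_k)$ costs $o(N\delta)$ further disagreements. Changing $g_i$ to $f_i$ costs at most $2\epsilon N\delta$. Composing the three couplings proves Eq. (3). ∎

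*Proof of Corollary 1.* In Secs. 5.2 and 5.3, conditional independence served only to bound the conditional variance of linear forms with coefficients $O(1/(N\delta))$. The eigenvalue hypothesis makes the mean of that variance $o(1)$, so Lemma 1 still holds. Equation (15) did not use conditional independence.

Choose a partition with $N^{-1}\sum_i\|\theta_i-\bar\theta_i\|\le\epsilon^2$ eventually. Let $m_k$ be the model (4) with $\theta_i$ replaced by $g_i=\bar\theta_i+\epsilon$. Differentiating the partition function gives

$$
0\le\partial\ln\Xi/\partial\theta_i\le\delta e^{J_0},
$$

so $\ln\Xi=O(N\delta)$. The coupling term has the same mean under $p$ and $q$, and hence Eq. (13) still holds. Finally,

$$
D_{KL}\big(p(\cdot|z)\,\|\,m_{k(z)}\big)=\sum_i\delta f_i\ln\frac{\theta_i}{g_i}+\ln\frac{\Xi(g)}{\Xi(\theta)}\le\delta e^{J_0}\sum_i\Big[(1+\epsilon^{-1})|\theta_i-\bar\theta_i|+\epsilon\Big].
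$$

The mean of the right side is at most $3e^{J_0}\epsilon N\delta$. This replaces Eq. (11), and Eq. (14) follows with $3e^{J_0}$ in place of $8$. ∎

### 5.5 Proof of Theorem 2

In this section $C$ and $c$ are positive absolute constants. We need one-sided polynomial approximations, which we obtain by the Fourier mollification method of [21].

**Lemma 2.** *If $g:\mathbb R\to\mathbb R$ is 1-Lipschitz and $K\ge2$, there are polynomials $Q^-\le g\le Q^+$ of degree at most $K$, each within $C/\sqrt K$ of $g$ in $L^2$ of the standard Gaussian measure.*

*Proof.* Let $g_B(x)$ be the average of $g(x-y/B)$ against the probability density proportional to $(\sin(y/4)/y)^4$. Then $|g_B-g|\le C/B$. The derivative $g_B'$ is bounded by $1$ and has spectrum in $[-B,B]$, so Bernstein's inequality gives $|g_B^{(k)}|\le B^{k-1}$.

Let $k$ be the largest even integer not exceeding $K$. Define $Q^\pm$ as the Taylor polynomial of $g_B$ at $0$ of degree $k-1$, plus or minus $(B^{k-1}x^k/k!+C/B)$. These polynomials enclose $g$. The Gaussian $L^2$ norm of $x^k$ is at most $k^{k/2}$, and $k!\ge(k/e)^k$. Taking $B=\sqrt k/e$ gives the bound. ∎

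*Step 1: a readout of the whole rate profile.* Write $\omega=(w,b)$. For the rest of this section, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2$ of the standard Gaussian measure in $\omega$. The averages $\mathbb E_p$ and $\mathbb E_q$ include the random weights. For $v\in\mathbb R^d$ put

$$
\ell_v(\omega)=w\cdot v+b,\qquad\rho_v=(\ell_v)_+,\qquad s_v=\sqrt{1+|v|^2}.
$$

Then $\|\rho_v\|^2=s_v^2/2$, $(\rho_v,w)=v/2$ and $(\rho_v,b)=1/2$. Let $\epsilon^2$ be the bracket in Eq. (5). We may assume that $\epsilon\le1$.

Let $H_\alpha$ run over the $R=\binom{d+K+1}K$ orthonormal Hermite polynomials of degree at most $K$, and define

$$
P=\frac1{N\delta}\sum_ir_i\sum_\alpha H_\alpha(\omega_i)H_\alpha,\qquad\hat Z=2(P,w).
$$

Both are linear in $\mathbf r$. For every polynomial $Q$ of degree at most $K$, we have $(P,Q)=(N\delta)^{-1}\sum_ir_iQ(\omega_i)$. Since $r_i\ge0$, Lemma 2 gives, for every pattern, every $v$ and every $\lambda$-Lipschitz $g$,

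$$
\Big|\frac1{N\delta}\sum_ir_i\,g(\ell_v(\omega_i))-(P,g(\ell_v))\Big|\le C\epsilon\lambda s_v\|P\| . \tag{16}
$$

Given $Z=z$, the pairs $(\omega_i,r_i)$ are independent and identically distributed. The mean of $P$ is the projection of $(1-e^{-\delta\rho_z})/\delta$ onto polynomials of degree at most $K$. By Lemma 2, this is within $C(K^{-1/2}+\delta)$ of $\rho_z$. The total variance of $P$ is at most $(N\delta)^{-1}\sum_\alpha(\rho_z,H_\alpha^2)$, and the Hermite recurrence gives $(\rho_z,H_\alpha^2)\le\|\ell_zH_\alpha\|\le C\sqrt K$. Hence

$$
\mathbb E_p\|P-\rho_Z\|^2\le C\epsilon^2 . \tag{17}
$$

In particular, $\|P\|^2$ and $|\hat Z|^2$ have means at most $C$ under $p$, and so also under $q$.

*Step 2: the profile is threshold-linear under $q$ as well.* Consider

$$
G=\|P\|^2-\tfrac12|\hat Z|^2-2(P,b)+\tfrac12 .
$$

This is a quadratic function of $P$ that vanishes at every $\rho_z$. It is also quadratic in $\mathbf r$, so Eq. (17) gives $\mathbb E_qG=\mathbb E_pG\le C\epsilon$. Writing $\rho_v=\ell_v+(-\ell_v)_+$, we find

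$$
\|P-\rho_{\hat Z}\|^2=G-2\big(P,(-\ell_{\hat Z})_+\big)\le G+C\epsilon s_{\hat Z}\|P\| .
$$

The inequality is Eq. (16) for the nonnegative function $g(x)=(-x)_+$.

Round $\hat Z$ to a nearest point $\hat v$ of the lattice $(\epsilon/\sqrt d)\mathbb Z^d$. Since $\|\rho_v-\rho_{v'}\|\le|v-v'|$,

$$
\mathbb E_q\|P-\rho_{\hat v}\|^2\le C\epsilon,\qquad\mathbb E_qs_{\hat v}^2\le C . \tag{18}
$$

An integer variable with second moment $a$ has entropy at most $\frac12\ln[2\pi e(a+\frac1{12})]$ [22]. By concavity, the mean entropy of $\hat v$ under $q$ is at most $d\ln(C/\epsilon)$. This is at most $C\epsilon N\delta$, because $d\le R\le\epsilon^2N\delta$.

*Step 3: entropies.* Given $\hat v$, bound the entropy of $\mathbf r$ by its cross-entropy with the independent model whose firing odds are $\delta(\rho_{\hat v}(\omega_i)+\sqrt\epsilon)$. Put $M=\ln(1/\delta)\,\mathbb E_p\sum_ir_i/(N\delta)$. Using $\ln(1+y)\le y$,

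$$
\frac{\mathbb ES_{pair}}{N\delta}\le M+\mathbb E_q\Big[\frac1N\sum_i\rho_{\hat v}(\omega_i)-\frac1{N\delta}\sum_ir_i\ln\big(\rho_{\hat v}(\omega_i)+\sqrt\epsilon\big)\Big]+C\sqrt\epsilon .
$$

For the first sum, apply Eq. (16) with every $r_i/\delta$ replaced by $1$. The resulting polynomial $P^0$ satisfies $\mathbb E\|P^0-1\|^2\le R/N\le\epsilon^2$. So the first sum equals $(\rho_{\hat v},1)$ up to a mean error $C\epsilon$.

For the second sum, apply Eq. (16) with $\lambda=\epsilon^{-1/2}$. Then replace $P$ by $\rho_{\hat v}$, using Eq. (18) and the bound $\|\ln(\rho_v+\sqrt\epsilon)\|\le\ln(1/\epsilon)+s_v$. Since $\rho\ln(\rho+\sqrt\epsilon)\ge\rho\ln\rho$, we obtain

$$
\frac{\mathbb ES_{pair}}{N\delta}\le M+\mathbb E_q\Psi(s_{\hat v})+C\sqrt\epsilon\,\ln(e/\epsilon). \tag{19}
$$

Here $\Psi(s_v)=(\rho_v-\rho_v\ln\rho_v,1)$. By scaling, $\Psi(s)=c_0s-(2\pi)^{-1/2}s\ln s$ for a numerical constant $c_0$.

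The true firing probability $y=1-e^{-\delta\rho}$ lies between $\delta\rho-\delta^2\rho^2/2$ and $\delta\rho$, and $h(y)\ge-y\ln y+y(1-y)$. Therefore

$$
\frac{\mathbb ES(\mathbf r|Z)}{N\delta}\ge M+E\Psi(s_Z)-C\delta . \tag{20}
$$

*Step 4: comparing $s_{\hat v}$ with $s_Z$.* Let $H_{2j}(b)$ be the normalized Hermite polynomial of degree $2j$ in $b$. The standard Gaussians $\ell_v/s_v$ and $b$ have correlation $1/s_v$, so

$$
(\rho_v,H_{2j}(b))=a_js_v^{1-2j}.
$$

The $a_j$ are the even Hermite coefficients of $x_+$. We have $a_0=(2\pi)^{-1/2}$, and two integrations by parts give $|a_j|=(2j-3)!!/\sqrt{2\pi(2j)!}\ge cj^{-5/4}$ for $j\ge1$. Since $(P,H_{2j}(b))$ is linear in $\mathbf r$, Eqs. (17) and (18) imply that for all $j\ge0$,

$$
\big|\mathbb E_qs_{\hat v}^{1-2j}-Es_Z^{1-2j}\big|\le C(j+1)^{5/4}\sqrt\epsilon . \tag{21}
$$

Now use the expansion

$$
s\ln s=\frac s2\sum_{m\ge1}\frac{(1-s^{-2})^m}m,\qquad s\ge1 .
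$$

The sum of its first $n$ terms is a lower bound for all $s\ge1$, with error at most $2^{-n}$ when $s\le\sqrt2$. That sum is a combination of the powers $s^{1-2j}$, $j\le n$, with coefficients of total absolute value at most $2^n$. Since $s_Z\le\sqrt2$, Eq. (21) gives

$$
\mathbb E_q\Psi(s_{\hat v})\le E\Psi(s_Z)+2^{-n}+C2^n(n+1)^{5/4}\sqrt\epsilon .
$$

Take $2^n$ within a factor of two of $\epsilon^{-1/4}$. With Eqs. (19) and (20),

$$
\mathbb E\big[S_{pair}-S(\mathbf r|Z)\big]\le C\epsilon^{1/5}N\delta . \tag{22}
$$

*Step 5: normalization.* Since $S(\mathbf r|Z)\le S_{true}\le S_{pair}\le S_{ind}$,

$$
\Delta_N\le\frac{S_{pair}-S(\mathbf r|Z)}{S_{ind}-S(\mathbf r|Z)} .
$$

The denominator is $\sum_iI_i$, where the mutual informations $I_i=I(r_i;Z)$ are independent and identically distributed functions of the weights. We may assume that $\delta\le c\sigma$, since otherwise Eq. (5) is trivial.

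Let $y$ be the firing probability, $\bar y$ its average over $Z$, and $\xi=w\cdot(Z-EZ)$. Then

$$
\mathbb E[(y-\bar y)\xi]=\mathbb E[y\xi]\ge\tfrac12\delta\sigma^2-C\delta^2\sigma,\qquad\mathbb E[(y+\bar y)\xi^2]\le C\delta\sigma^2 .
$$

Equation (8) and the Cauchy–Schwarz inequality give $\mathbb EI_i\ge c\delta\sigma^2$. Also $I_i\le E\,\mathrm{kl}(y\|\delta)\le2\delta E[1+\rho_Z(\omega_i)^2]$, so $\mathbb EI_i^2\le C\delta^2$.

By Chebyshev's inequality, $\sum_iI_i$ falls below half its mean with probability at most $\min\{1,C/(N\sigma^4)\}\le C\epsilon/\sigma^2$. On that event use $\Delta_N\le1$, and on its complement use Eq. (22). This proves Eq. (5). ∎

### 5.6 Proof of Theorem 3

Almost surely, all the $f_i$ lie in $F$ and their empirical distribution converges to $\mu$. Then $S_{ind}/N\to\int h(\delta Ef)\,d\mu$, and Eq. (12) gives $S_{true}/N\to\int Eh(\delta f)\,d\mu$. The first limit exceeds the second by strict concavity. It remains to treat $S_{pair}$. We use the bound $|h(a)-h(b)|\le2\sqrt{|a-b|}$.

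*Lower bound.* Let $T$ be admissible. Conditionally independent neurons with firing probabilities $\delta Tf_i$ have the same means and pairwise correlations as $p_{true}$. Hence $S_{pair}\ge\sum_iEh(\delta Tf_i)$, and

$$
\liminf S_{pair}/N\ge\int Eh(\delta Tf)\,d\mu .
$$

*Upper bound.* Pass to a subsequence that attains $\limsup S_{pair}/N$. Let $e_1,e_2,\dots$ be dense in $F$, with readouts $Y_j\in[0,1/\delta]$. Along a further subsequence, the joint law of the $Y_j$ under $q$ converges to that of random variables $y_j\in[0,1/\delta]$. By Eq. (9), the families $(1,e_1,e_2,\dots)$ and $(1,y_1,y_2,\dots)$ have the same inner products. So $T1=1$ and $Te_j=y_j$ define an admissible map.

Choose $n$ so that the open $\epsilon$-balls around $e_1,\dots,e_n$ together have $\mu$-measure greater than $1-\epsilon$. Assign each neuron to the first ball that contains its curve. Eventually at most $\epsilon N$ neurons are unassigned. Let group $j$ have size $N_j$ and mean activity $\bar r_j$, ignoring empty groups. Counting the patterns with given group activities gives

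$$
S_{pair}\le\epsilon N+n\ln(N+1)+\sum_jN_j\langle h(\bar r_j)\rangle_q .
$$

The norm $\|\bar r_j-\delta Y_j\|_q$ can be computed under $p$, where it is at most $\epsilon+N_j^{-1/2}+o(1)$. Also $\langle h(\delta Y_j)\rangle_q\to Eh(\delta Te_j)$, and $Te_j$ is within $\epsilon$ of $Tf_i$ in $L^2$ for each neuron $i$ of group $j$. Consequently,

$$
S_{pair}\le\sum_iEh(\delta Tf_i)+\big(\epsilon+4\sqrt\epsilon+o(1)\big)N .
$$

Letting $\epsilon\to0$ gives $\limsup S_{pair}/N\le\int Eh(\delta Tf)\,d\mu$. Together with the lower bound, this shows that the limit exists and that this $T$ attains the maximum. ∎

### 5.7 Proof of Theorem 4

(i) Define $\Omega f=\chi_1E[\chi_2f]-\chi_2E[\chi_1f]$. This operator is antisymmetric on $L^2(\pi)$, is bounded on $L^\infty(\pi)$, and annihilates the constants. So $T_\tau=e^{\tau\Omega}$ is an isometry that fixes $1$, and $T_\tau f=f+\tau\Omega f+O(\tau^2)$ in $L^\infty$, uniformly over $f\in F$.

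Because $\eta\le f\le1-\eta$, the map $T_\tau$ is admissible for all small $\tau$ of either sign. Since $h'(\delta f)=-Lf$, the derivative of $\int Eh(\delta T_\tau f)\,d\mu$ at $\tau=0$ is $-\delta$ times the left side of Eq. (7). If it is nonzero, the maximum in Eq. (6) is positive.

(ii) Choose parameters $(w_0,b_0)$ whose curve $f_0$ is nonconstant on a ball inside the support of $\pi$. The support of the law of $f_0(Z)$ then contains an interval, so $Lf_0$ is not almost surely an affine function of $f_0$.

Take $\chi_1=Lf_0-ELf_0$ and $\chi_2=f_0-Ef_0$. The integrand in Eq. (7) is a bounded continuous function $\Gamma(w,b)$, and

$$
\Gamma(w_0,b_0)=\mathrm{Var}(Lf_0)\,\mathrm{Var}(f_0)-\mathrm{Cov}(Lf_0,f_0)^2>0 .
$$

The laws under which $\Gamma$ has nonzero mean form an open set. This set is dense, since any other law enters it when mixed with an arbitrarily small mass at $(w_0,b_0)$. By part (i), $\Delta_\infty>0$ on this set. ∎
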